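# How Often Does the Lasso Select the Same Block Boundary Twice? A $1/\log n$ Law for Block Wise Constant Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso estimator of Brault, Chiquet and Lévy-Leduc selects entries of an $n\times n$ matrix and reports their rows and columns as block boundaries. Its tuning relies on the selected entries lining up, although nothing in the penalty asks them to. We determine how often they do so at the scale where the signal and the penalty are comparable to the Gaussian noise. The selected entries converge to a finite random set having no two points on a common row or column. However, the probability that some row is selected twice vanishes very slowly: it is equivalent to $\sqrt{2\pi}\,M/\log n$, where $M$ is the limiting mean $\ell_1$-norm of the standardized coefficients. The two entries then have the same sign and are of order $n/\log^2n$ columns apart, with an explicit limit law.

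## 1 Introduction

Finding the block boundaries of a large noisy matrix is a basic step in the analysis of HiC data. Brault, Chiquet and Lévy-Leduc [3] extended the one-dimensional method of [11] to this problem. They fit a Lasso whose variables are the possible block corners, and they project the active set onto the two axes.

This projection has no counterpart in dimension one, because several active variables may now give the same change-point. The procedure of [3] uses this in two ways. It activates $K_{\max}^2$ variables in order to find up to $K_{\max}$ change-points on each axis, and it scores a row by the number of times that row appears. We therefore ask how often two active variables fall in the same row, in particular when the matrix contains only noise.

To the best of our knowledge, this question has not been studied. The consistency result of [3] takes the numbers of distinct rows and columns as an assumption. Closely related penalties appear under the names of Hardy–Krause variation and highly adaptive Lasso [2, 9, 13, 15]. These works bound the risk, which says nothing about exact coincidences within the support. For smooth kernels, Duval and Peyré [7] showed that the Lasso on a thin grid splits a spike between neighboring nodes. The splitting found here is caused by the roughness of the noise and spans many nodes.

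The answer results from two opposing effects. Firstly, the active variables along a row resemble the vertices of the concave majorant of a random walk, whose short faces are well understood [1, 10]. Secondly, two imperfectly correlated Brownian motions never share a local maximum [4, 8]; see [16] for related stability questions. Two columns thus tend to peak in different rows. The effects balance for columns about $n/\log^2n$ apart. This leads to a random walk in a wedge whose angle tends to $\pi$, a case not covered by the asymptotics for fixed cones [6]. We also use the local approximation of the Brownian sheet by a sum of two Brownian motions, an idea exploited in [5].

Section 2 describes the model and states the results. Section 3 gives their consequences for model selection, and Section 4 concludes. The proofs are in Appendix A.

## 2 Statistical framework

### 2.1 Statistical modeling

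We observe $\mathbf Y=\mathbf U+\mathbf E$, where the $n\times n$ matrix $\mathbf U$ is block wise constant, with change-points $t^\star_{1,k}$ in rows, $t^\star_{2,\ell}$ in columns, and block values $\mu^\star_{k,\ell}$. Let $\mathbf T$ be the lower triangular matrix of ones. The estimator of [3] is
$$
\widehat{\mathbf B}(\lambda)=\operatorname*{Argmin}_{\mathbf B}\Big\{\|\mathbf Y-\mathbf T\mathbf B\mathbf T^\top\|_F^2+\lambda\sum_{i,j}|B_{i,j}|\Big\}.
$$
Let $\widehat{\mathcal A}(\lambda)=\{(i,j):\widehat B_{i,j}(\lambda)\ne0\}$. Its sets of rows and of columns, $\widehat{\mathcal A}_1(\lambda)$ and $\widehat{\mathcal A}_2(\lambda)$, are the estimated change-points. A *repetition* is a pair of active variables lying in the same row. All statements about rows also hold for columns, by transposition.

It is convenient to rescale the problem. We identify $(i,j)$ with the point
$$
a=(x,y)=\Big(\frac{n+1-i}{n},\frac{n+1-j}{n}\Big)\in\Gamma_n=\{1/n,\dots,1\}^2,
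$$
and we set $\Gamma_\infty=[0,1]^2$. Distances $|a-b|$ are $\ell_1$ distances. A *sheet* is a continuous function $w$ on $[0,1]^2$ that vanishes on the axes. Its increment over a rectangle $R$ of area $|R|$ is denoted by $w(R)$, and
$$
H(w)=\sup_R |w(R)|/|R|^{2/5}.
$$

For a finite signed measure $\nu$, let $G\nu(x,y)=\int(x\wedge u)(y\wedge v)\,\nu(du,dv)$. Given $\kappa>0$ and $n\le\infty$, let $\nu_n(w)$ be the measure $\nu$ on $\Gamma_n$ whose residual $\Delta=w-G\nu$ satisfies
$$
|\Delta|\le\kappa\ \text{ on }\Gamma_n,\qquad \Delta=\pm\kappa\ \text{ on the support of }\nu^\pm. \tag{1}
$$
When $w(a)=(\sigma n)^{-1}\sum_{k\ge i,\ell\ge j}Y_{k,\ell}$, these are the Karush–Kuhn–Tucker conditions for $\lambda=2\kappa\sigma n$, with $\nu(\{a\})=n\widehat B_{i,j}/\sigma$. The points of $\Gamma_n$ where $\Delta=\pm\kappa$ are called *contact points* of sign $\pm$.

### 2.2 Theoretical results

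We use the following assumptions.

- **(A1)** The $E_{i,j}$ are iid $\mathcal N(0,\sigma^2)$.
- **(A2)** The number of blocks is fixed, the ratios $t^\star_{1,k}/n$ and $t^\star_{2,\ell}/n$ converge, and $\mu^\star_{k,\ell}=\sigma\vartheta_{k,\ell}/n$ for fixed real numbers $\vartheta_{k,\ell}$.
- **(A3)** $\lambda_n=2\kappa\sigma n$ for a fixed $\kappa>0$.

Assumption (A2) includes pure noise, and $\sigma/n$ is the height at which a macroscopic block becomes detectable. Assumption (A3) is the scale at which noise starts to activate variables. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

The $\ell_1$-norm of the standardized coefficients is
$$
\widehat M_n=\frac1\sigma\sum_{i,j}|\widehat B_{i,j}(\lambda_n)|\sqrt{(n+1-i)(n+1-j)}.
$$

**Proposition 1.** *Under (A1)–(A3), the point process $\{(i/n,\,j/n,\,n\widehat B_{i,j}/\sigma):(i,j)\in\widehat{\mathcal A}(\lambda_n)\}$ converges in law. The limit has a finite mean number of points, and almost surely no two of them share their first or their second coordinate. Moreover, $\mathbb E\widehat M_n$ has a limit $M\in(0,\infty)$.*

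Our main result gives the exact rate at which repetitions disappear.

**Theorem 2.** *Under (A1)–(A3), as $n\to\infty$,*
$$
\mathbb P\Big(|\widehat{\mathcal A}_1(\lambda_n)|<|\widehat{\mathcal A}(\lambda_n)|\Big)\ \sim\ \mathbb E\Big[|\widehat{\mathcal A}(\lambda_n)|-|\widehat{\mathcal A}_1(\lambda_n)|\Big]\ \sim\ \frac{\sqrt{2\pi}\,M}{\log n}.
$$
*Given that a repetition occurs, with probability tending to one it is unique and its two coefficients have the same sign. Its columns $j<j'$ are such that*
$$
\frac{\log n}{\pi}\sqrt{\frac{j'-j}{n+1-j'}}
$$
*converges in conditional law to the exponential distribution with mean one.*

The corresponding upper bounds hold simultaneously along the path.

**Proposition 3.** *Under (A1)–(A3), let $n\ge2$ and $\rho\in[0,1]$. The probability that, for some $\lambda\ge\lambda_n$, there is a repetition with $|j-j'|\ge\rho n$ is at most $Cn^{-c\sqrt\rho}/\log n$, where $C,c$ do not depend on $\rho$. The probability that, for some $\lambda\ge\lambda_n$, there is a repetition with opposite signs is at most $Cn^{-c}$.*

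Two lemmas underlie these results. The first is deterministic and shows that active variables are extrema of the sheet up to a Lipschitz perturbation.

**Lemma 4.** *There is an increasing polynomial $V=V(K)\ge1$, depending only on $\kappa$, with the following properties for $K\ge1$ and $H(w)\le K$.*

*(i) For $n\le\infty$, a solution of (1), at level $\kappa$ or at any larger level, has total variation $\|\nu\|\le V$. Contact points satisfy $xy\ge1/V$, and those of opposite signs are at least $1/V$ apart. A contact point $a$ of sign $\varepsilon$ satisfies*
$$
\varepsilon w(b)\le\varepsilon w(a)+V|b-a|\qquad(b\in\Gamma_n). \tag{2}
$$

*(ii) The measure $\nu_\infty(w)$ exists and is unique. Suppose that $w_l\to w$ uniformly, $H(w_l)\le K$ and $n_l\to\infty$, the value $n_l=\infty$ being allowed. Then $\nu_{n_l}^\pm(w_l)\to\nu^\pm_\infty(w)$ weakly, and the residuals converge uniformly.*

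The second lemma controls the noise. A *grid time* is a positive multiple of $1/n$. A function $\beta$ is *$(L,h)$-low* on $[0,d]$ if $\beta(u)\le Lu+hn^{-1/2}$ at all grid times $u\le d$. It is *$\delta$-steep* if $\beta(u)<-u^{2/3}$ at all grid times $u\le\delta$.

**Lemma 5.** *Let $Z=(\beta,\tilde\beta)$ be a planar Brownian motion, and let $L\ge1$, $h\ge0$ and $d\le1$. Let $A^\theta$ be the event that $\beta^\theta=\beta\cos\theta+\tilde\beta\sin\theta$ is $(L,h)$-low on $[0,d]$, and put $A=A^0$.*

*(a) $\mathbb P(A)\le CL(1+h)(1+nd)^{-1/2}$.*

*(b) If $d>0$, $h\le L$ and $0\le\theta\le\pi/2$, then $\mathbb P(A\cap A^\theta)\le C_dL^4n^{-1/2-c\theta}$.*

*In (c)–(e), $h=0$, and $L$ and $d>0$ are fixed.*

*(c) $\lim_{\delta\to0}\limsup_n\sqrt n\,\mathbb P(A,\ \beta\text{ is not }\delta\text{-steep})=0$.*

*(d) Let $\theta_n\ge0$ and $\theta_n\log n\to\pi\tau$. Let $g_n$ be uniformly bounded functions of $(Z_u)_{u\ge u_0}$, where $u_0>0$. Then*
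$$
\sqrt n\;\mathbb E\big[g_n\mathbf 1_A\,(\mathbf 1_{A^{\theta_n}}-e^{-\tau/2})\big]\to0.
$$

*(e) Let $\beta_0$ be a Brownian bridge of length $r=k/n$, where $k\to\infty$ and $r\to0$. The probability that $\beta_0$ and $\beta_0(r-\cdot)$ are both $(L,0)$-low on $[0,r/2]$ is $(1+o(1))/k$. So is the probability that both are $(r/2)$-steep.*

*Remark.* The following heuristic explains the constant. An atom of mass $m$ at $(x,y)$ splits into two atoms of the same row, $k=rn$ columns apart, when three things happen.

- The row stays below its chord, which has probability $1/k$.
- The slope of the chord falls in an interval of length $xm$, which has probability about $xm\sqrt{r/(2\pi x)}$.
- Both columns peak in the same row, which has probability about $n^{-\sqrt{r/y}/\pi}$, by (d) applied on each side.

Summing the product over $k$ gives $\sqrt{2\pi}\,m\sqrt{xy}/\log n$. The proof makes this precise by inserting $k$ independent columns into the matrix.

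## 3 Model selection

Fix $s$ and let $\lambda^{(s)}=\sup\{\lambda:|\widehat{\mathcal A}(\lambda)|>s\}$.

**Corollary 6.** *Under (A1) and (A2), with probability tending to one, $|\widehat{\mathcal A}_1(\lambda)|=|\widehat{\mathcal A}_2(\lambda)|=|\widehat{\mathcal A}(\lambda)|$ for all $\lambda\ge\lambda^{(s)}$.*

In this regime, the LARS algorithm stopped at $s=K_{\max}^2$ variables thus returns $K_{\max}^2$ change-points on each axis, and about $K_{\max}^4$ blocks.

The results also bear on the score of a row. If $s$ variables were placed uniformly at random, a repetition would have probability of order $s^2/n$. Theorem 2 shows that pure noise produces one with probability of order $1/\log n$, so a repeated row is much weaker evidence than that calculation suggests. By Proposition 3, a polynomially small false alarm probability is restored if one counts only repetitions that have opposite signs or are at least $\rho n$ columns apart, for a fixed $\rho>0$.

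## 4 Conclusion

At the scale of the noise, the Lasso asymptotically selects each boundary only once, and we have found the first-order probability and the shape of the exceptions. The results assume Gaussian noise and block heights of order $\sigma/n$. They do not cover jumps of fixed size, and we give no rate for the relative error in Theorem 2.

## A Proofs

### A.1 Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Put $\|\nu\|_G^2=\int G\nu\,d\nu=\iint\nu([u,1]\times[v,1])^2\,du\,dv$. By (1),
$$
\|\nu\|_G^2+\kappa\|\nu\|\le\int w\,d\nu .
$$
Let $w_m$ be the bilinear interpolation of $w$ on $m\times m$ equal cells, with $m=\lceil(4K/\kappa)^{5/2}\rceil$. Then $\|w-w_m\|_\infty\le\kappa/2$, and the mixed derivative of $w_m$ is bounded by $Km^2$. Hence $\int w\,d\nu\le\kappa\|\nu\|/2+Km^2\|\nu\|_G$, which gives $\|\nu\|\le K^2m^4/(2\kappa)$.

The function $G\nu$ is $\|\nu\|$-Lipschitz, which proves (2). The rest of (i) follows from
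$$
|\Delta(a)|\le K(xy)^{2/5}+\|\nu\|xy,\qquad|\Delta(a)-\Delta(b)|\le2K|a-b|^{2/5}+\|\nu\|\,|a-b|.
$$

For (ii), two solutions satisfy $\|\nu-\nu'\|_G^2=\int(\Delta'-\Delta)\,d(\nu-\nu')\le0$. Neither charges the axes, so they are equal. By (i), the measures $\nu^\pm_{n_l}(w_l)$ have weakly convergent subsequences, along which the residuals converge uniformly. The limits are supported on $\{\Delta=\pm\kappa\}$, so they are the positive and negative parts of a solution. This proves existence and convergence. ∎

**Proof of Lemma 5.** Let $S_t=\sqrt n\,\beta(t/n)$.

*Part (a).* Put $N=\lfloor nd\rfloor$ and $\ell=L/\sqrt N$. We may assume $N\ge1$ and $\ell\le1$. Let $\varsigma$ be the first integer with $S_t>h+\ell t$. The overshoot is stochastically smaller than the modulus of a standard Gaussian variable. Optional stopping for the martingale $e^{2\ell(S_t-\ell t)}$ therefore gives $\mathbb P(\varsigma<\infty)\ge e^{-C\ell(1+h)}$. By Harris's inequality,
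$$
\mathbb P(\varsigma>N)\,\mathbb P(S_t\le\ell t\text{ for all }t>N)\le\mathbb P(\varsigma=\infty)\le C\ell(1+h).
$$
The second factor is bounded below because $\ell\ge N^{-1/2}$. Finally, $A\subset\{\varsigma>N\}$.

*A repulsion estimate.* For $h\le L$ and an integer $T\ge4/d$, we claim that
$$
\mathbb P\big(A,\ \beta(u)\ge-u^{2/3}\text{ for some real }u\in[T/n,1/T]\big)\le C_dL^4T^{-1/6}n^{-1/2}. \tag{3}
$$
For $m=2^lT\le n/T$, consider the first time in $[m,2m]$ at which $S\ge-(2m)^{2/3}n^{-1/6}$. By (a), the constraints up to time $m$ hold with probability at most $CL^2m^{-1/2}$. At the integer following this stopping time, the conditional mean distance below the barrier is at most $CL(1+m^{2/3}n^{-1/6})$, and at least $\lfloor nd/2\rfloor$ steps remain. A second use of (a) bounds the contribution of $m$ by $C_dL^4n^{-1/2}\{m^{-1/2}+(m/n)^{1/6}\}$. Summing over $l$ gives (3).

*Part (c).* In view of (3), only the times $t/n$ with $t<T$ remain. Failure at such a time forces $|S_t|\le C_Tn^{-1/6}$. This has probability $o(1)$, and the later constraints cost a further factor $O(n^{-1/2})$.

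*Part (b).* The set $\{\beta<0,\ \beta^\theta<0\}$ is a wedge of angle $\pi-\theta$. Put $p=\pi/(\pi-\theta)\in[1+\theta/\pi,2]$. In polar coordinates, Brownian motion killed on leaving the wedge has transition density [12]
$$
q_s^\theta(z,z')=\frac{2p}{\pi s}\,e^{-(|z|^2+|z'|^2)/(2s)}\sum_{m\ge1}I_{mp}\Big(\frac{|z||z'|}{s}\Big)\sin(mp\phi)\sin(mp\phi'). \tag{4}
$$
Recall that $I_\alpha(t)\le(t/2)^\alpha e^t/\Gamma(\alpha+1)$ and $t^\alpha\le\Gamma(\alpha+1)e^t$. For $|z|\le1$, these give $I_{mp}(|z||z'|)\le(|z|/2)^{mp}e^{2|z'|}$. Hence
$$
q_1^\theta(z,z')\le C|z|^pe^{-|z'|^2/4}, \tag{5}
$$
and the sum of the terms $m\ge2$ obeys the same bound with $|z|^{2p}$.

By scaling, $Z$ stays in the wedge during $[T/n,1/T]$ with probability at most $C(T^2/n)^{p/2}$, provided $2T^2\le n$. Applying (3) to $\beta$ and $\beta^\theta$, we obtain
$$
\mathbb P(A\cap A^\theta)\le C_dL^4n^{-1/2}\big(T^{-1/6}+T^2n^{-\theta/(2\pi)}\big).
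$$
Take $T=\lceil4n^{\theta/(8\pi)}/d\rceil$, and adjust $C_d$ for small $n$.

*Part (d).* Fix $T$ with $1/T<u_0$. Add to each event $A^\theta$ the constraint that $\beta^\theta<0$ on $[T/n,1/T]$. By (3), this changes the quantity in (d) by $O(T^{-1/6})$. For $\theta\in\{0,\theta_n\}$, the Markov property then expresses $\mathbb E[g_n\mathbf 1_{A\cap A^\theta}]$ as
$$
\mathbb E\Big[J_n^\theta\int q^\theta_s(\zeta/\sqrt n,z')\,\gamma_n^\theta(z')\,dz'\Big],\qquad s=\frac1T-\frac Tn,\quad\zeta=\sqrt nZ_{T/n}.
$$
Here $J_n^\theta$ is the indicator of the constraints up to time $T/n$. The function $\gamma_n^\theta(z')$ is the mean, given $Z_{1/T}=z'$, of $g_n$ times the indicator of the constraints after time $1/T$.

Realize $(\sqrt nZ_{t/n})_{t\le T}$ as a fixed Brownian path. Then $J_n^{\theta_n}-J_n^0\to0$ almost surely. Also $\gamma_n^{\theta_n}-\gamma_n^0\to0$ pointwise, since the conditional law of $\sup_{[1/T,d]}(\beta(u)-Lu)$ has no atom.

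By (4), $\sqrt n\,q^0_s(\zeta/\sqrt n,z')$ converges almost everywhere. Likewise $\sqrt n\,q^{\theta_n}_s(\zeta/\sqrt n,z')$ converges, to the same limit multiplied by $\lim n^{(1-p)/2}=e^{-\tau/2}$. Bound (5) provides domination outside the event $\{|\zeta|>\sqrt{ns}\}$, whose probability is exponentially small. Let $n\to\infty$ and then $T\to\infty$.

*Part (e).* Put $b(v)=\beta_0(rv)/\sqrt r$. By cyclic exchangeability, the event $\{b(t/k)<0\text{ for }0<t<k\}$ has probability $1/k$. It lies between the two events of (e), so it suffices to show that their difference has probability $o(1/k)$.

The first third of $b$ and its reversed last third have joint density at most $\sqrt3$ with respect to two independent Brownian motions. On the difference, both are $(1,0)$-low for the grid of mesh $1/k$. By (a) and (c), the part of the difference on which one of them is not $\delta$-steep has probability at most $\epsilon/k$, for $\delta$ small and $k$ large.

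On the remaining part, the maximum of $b$ over the grid times in $[\delta,1-\delta]$ lies in $[-r^{1/6},r^{1/6}]$. Write $b=b'+\zeta\varphi$, with $\zeta$ standard Gaussian and independent of $b'$. Here $\varphi$ is a unit Cameron–Martin function supported in $[\delta/2,1-\delta/2]$ and equal to a positive constant on $[\delta,1-\delta]$. Given $b'$, the condition on the maximum has probability $O_\delta(r^{1/6})$. The constraints within $\delta/2$ of the ends involve only $b'$ and have probability $O_\delta(1/k)$. ∎

### A.2 Insertion of columns and first moment bounds

From now on, $W$ and $\widetilde W$ are independent Brownian sheets and $\bar H=H(W)+H(\widetilde W)$. When $\mathbf U=0$, the rescaled data have the law of $W$ on $\Gamma_n$. Under (A2), their law has density
$$
\Lambda_n(w)=\exp\sum_{k,\ell}\big\{\vartheta_{k,\ell}\,w(R^n_{k,\ell})-\vartheta_{k,\ell}^2|R^n_{k,\ell}|/2\big\}\le e^{CH(w)}
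$$
with respect to this one, where the $R^n_{k,\ell}$ are the rescaled blocks. On each set $\{H\le K\}$, $\Lambda_n$ converges uniformly to a uniformly continuous functional $\Lambda>0$.

The four *arms* of a sheet $w$ at $a=(x,y)$ are
$$
\beta_1(u)=\frac{w(x+u,y)-w(a)}{\sqrt y},\qquad\beta_2(u)=\frac{w(x-u,y)-(1-u/x)w(a)}{\sqrt y},
$$
$$
\beta_3(u)=\frac{w(x,y+u)-w(a)}{\sqrt x},\qquad\beta_4(u)=\frac{w(x,y-u)-(1-u/y)w(a)}{\sqrt x}.
$$
For $w=W$, a covariance computation shows that they are independent. The arms $\beta_1,\beta_3$ are Brownian motions, and $\beta_2,\beta_4$ are bridges of lengths $x,y$. Lowness of a bridge always refers to at most its first half, where its density with respect to Brownian motion is at most $\sqrt2$.

Let $r=k/n\le1-y$ and $a'=(x,y+r)$. Inserting $k$ columns at $y$ produces the Brownian sheet
$$
W^{y,r}(u,v)=W(u,v-\ell)+\widetilde W(u,\ell),\qquad\ell=(v-y)_+\wedge r .
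$$
It satisfies $H(W^{y,r})\le\bar H$ and $\|W^{y,r}-W\|_\infty\le\bar Hr^{2/5}$. Between $a$ and $a'$, its row has slope and bridge
$$
\xi=\widetilde W(x,r)/r\sim\mathcal N(0,x/r),\qquad\beta_0(u)=\{\widetilde W(x,u)-u\xi\}/\sqrt x .
$$
Let $\beta_m$ be the arms of $W$ at $a$, and $\tilde\beta_m$ those of $\widetilde W$ at $(x,r)$. The first two arms of $W^{y,r}$ at $a'$ are
$$
\beta'_m=\beta_m\cos\theta+\tilde\beta_m\sin\theta,\qquad\tan\theta=\sqrt{r/y}.
$$
The six objects $(\beta_1,\beta_1')$, $(\beta_2,\beta_2')$, $\beta_3$, $\beta_4$, $\beta_0$, $\xi$ are independent.

We attach to $a$ the arms $\beta_1,\beta_2,\beta_4,\beta_0$. We attach to $a'$ the arms $\beta_1',\beta_2',\beta_0(r-\cdot)$ and $\beta_3$ restricted to $[0,1-y-r]$. All of these are functions of $W^{y,r}$. For signs $\varepsilon,\varepsilon'$, let $\mathcal P_L$ be the event that $|\xi|\le L\sqrt x$ and that these two groups of arms, multiplied by $\varepsilon$ and $\varepsilon'$ respectively, are $(L,L)$-low. Put
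$$
p_n(a,r)=n^{-3}\big\{x\,(1-x+1/n)\,y\,(1-y-r+1/n)\,r\big\}^{-1/2},
$$
and note that $\sum_ap_n(a,r)\le C/(n\sqrt r)$.

**Lemma 7.** *If $\varepsilon=\varepsilon'$, then $\mathbb P(\mathcal P_L)\le CL^Cp_n(a,r)\,n^{-c\sqrt r}$. If $\varepsilon\ne\varepsilon'$ and $r\ge1/L$, then $\mathbb P(\mathcal P_L)\le CL^Cp_n(a,r)\,n^{-c}$.*

*Proof.* The condition on $\xi$ has probability at most $L\sqrt r$. Apply Lemma 5(a) to $\beta_3$, to $\beta_4$, to the two outer thirds of $\beta_0$, and to the shorter of $\beta_1,\beta_2$. To the longer one, $\beta_m$, and its companion $\beta_m'$, apply Lemma 5(b) with $d=1/4$ and $\theta\ge\sqrt r$. Independence gives the first bound.

For opposite signs, replace $\beta_m'$ by $(\beta_m-\beta_m')/(2\sin(\theta/2))$. This process makes an angle in $[\pi/4,\pi/2]$ with $\beta_m$. After multiplication by $\varepsilon$, it is $(2L^{3/2},2L^{3/2})$-low. ∎

**Lemma 8.** *Let $\mathcal B_L$ require that certain arms, with given signs, be $(L,0)$-low or $(L,L)$-low, and possibly that $|\xi|\le L\sqrt x$. If $\mathbb P(\mathcal B_{L'})\le pL'^q$ for all $L'\ge L$, then $\mathbb P(\mathcal B_L,\ \bar H\ge K)\le C_q\,pL^qe^{-cK^2}$.*

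*Proof.* Adding to $W$ a sheet with mixed derivative $\pm z|R|^{-1/2}\mathbf 1_R$ moves each arm at time $u$ by at most $2z|R|^{-1/2}u$. The same holds for $\widetilde W$, in which case $\xi$ moves by at most $z|R|^{-1/2}x$. The Chernoff bound and the Cameron–Martin formula give
$$
\mathbb P\big(\mathcal B_L,\ |W(R)|\ge z|R|^{1/2}\big)\le2e^{-z^2/2}\,\mathbb P\big(\mathcal B_{L+2z|R|^{-1/2}}\big),
$$
and likewise for $\widetilde W$. Up to a constant factor, the supremum defining $H$ can be restricted to products of dyadic intervals. There are $(m+1)2^m$ of these with area $2^{-m}$. For $K\ge1$, take $z=cK|R|^{-1/10}$ and sum over them. The case $K<1$ is trivial. ∎

Next, suppose that $H(w)\le K$, that $x,y\ge\eta$, and that the four arms at $a$ are $\delta$-steep. Split $w(b)-w(a)$ into a row increment, a column increment and a rectangular increment. For a grid point $b$ with $0<\rho=|b-a|\le\delta$, this gives
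$$
w(b)-w(a)\le-\sqrt\eta\,\rho^{2/3}+K\rho/\eta+K\rho^{4/5}<-V\rho, \tag{6}
$$
provided $\delta$ is small in terms of $\eta$, $K$ and $V$.

Call $a\in\Gamma_n$ a *peak* of $w$ if $xy\ge1/V$ and $w(b)\le w(a)+V|b-a|$ for all grid points $b$ within $\delta_1$ of $a$. Let $\mathcal T(V,\delta_1,\delta)$ be the set of sheets $w$ such that $w$ or $-w$ has two distinct peaks within $\delta$ of each other.

**Lemma 9.** *For fixed $V$ and $\delta_1$, $\lim_{\delta\to0}\limsup_n\mathbb P(W\in\mathcal T(V,\delta_1,\delta))=0$.*

*Proof.* We may work on $\{H(W)\le K\}$. The arms at a peak are then $(L,0)$-low for a constant $L$. By Lemma 5(a), this has probability at most
$$
CL^4n^{-2}\{x(1-x+1/n)\,y(1-y+1/n)\}^{-1/2}. \tag{7}
$$
The mean number of peaks outside $[\eta,1-\eta]^2$ is thus $O(\sqrt\eta)+o(1)$. By Lemma 5(c), the mean number inside that have an arm which is not $\delta$-steep tends to zero as $n\to\infty$ and then $\delta\to0$. By (6), each remaining peak has no other peak within $\delta$. ∎

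### A.3 Proofs of statistical results

**Proof of Proposition 3.** Suppose that $a$ and $a'$ are both active for $W^{y,r}$ at some level at least $\kappa$, and that $\bar H\le K$. By Lemma 4(i), $\mathcal P_L$ holds with $L$ polynomial in $K$, and $r\ge1/L$ if the signs differ.

Sum over the events $\{K-1\le\bar H<K\}$, using Lemmas 7 and 8 and $\Lambda_n\le e^{CK}$. For data satisfying (A2), we obtain
$$
\mathbb P(a\text{ and }a'\text{ are both active for some }\lambda\ge\lambda_n)\le Cp_n(a,r)\,n^{-c\sqrt r}. \tag{8}
$$
For opposite signs, the last factor can be replaced by $n^{-c}$. It remains to sum over $a$ and $r\ge\rho$, using $n^{-c\sqrt r}\le n^{-c\sqrt\rho/2}n^{-c\sqrt r/2}$ and $\int_0^\infty r^{-1/2}n^{-c\sqrt r/2}\,dr=4/(c\log n)$. ∎

**Proof of Corollary 6.** Let $w$ be the rescaled data. Fix $s+1$ disjoint intervals of lengths at least $c/(s+1)$, with endpoints and midpoints on the grid. If $|\widehat{\mathcal A}(2\kappa\sigma n)|\le s$, then $G\nu(\cdot,1)$ is affine on one of them. By (1), the corresponding second difference of $w(\cdot,1)$ has modulus at most $4\kappa$.

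These differences are Gaussian with variances bounded below, so $\mathbb P(\lambda^{(s)}<2\kappa\sigma n)\le C_s\kappa$, with $C_s$ independent of $\kappa$. Apply Proposition 3 with $\rho=0$, and then let $\kappa\to0$. ∎

**Proof of Proposition 1.** Write $\nu_n=\nu_n(W)$ and $\nu=\nu_\infty(W)$. By Lemma 4, $\nu_n^\pm\to\nu^\pm$ almost surely. By (2), (7) and Lemma 8, the mean number of atoms of $\nu_n$ is bounded. By Fatou's lemma, the support of $\nu$ has finite mean size.

We next show that, almost surely,
$$
\text{no two contact points of }\nu_\infty(W)\text{ share a coordinate.} \tag{9}
$$
Suppose that two of them lie in one row, more than $r_0>0$ apart. Almost surely, for large $n$, $W$ varies by at most $n^{-1/2}\log n$ over distances $2/n$ [14]. Round the two points to the grid. By (2), for all large $n$, the sheet $W$ satisfies at this pair the conditions defining $\mathcal P_L$ with $L=\log^2n$. By Lemma 7, such a pair exists with probability at most $C(\log n)^Cn^{-c\sqrt{r_0}}\to0$. This proves (9).

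Small atoms are unlikely. Indeed, adding $tG\delta_a$ to $W$, with $t>0$, increases a positive mass at $a$ by $t$ and leaves the residual unchanged. The translates of $\{0<\nu_n(\{a\})\le\epsilon,\ H(W)\le K\}$ for $t=0,\epsilon,2\epsilon,\ldots\le1$ are thus disjoint subsets of $\{\nu_n(\{a\})>0\}$. By the Cameron–Martin formula,
$$
\mathbb P\big(0<\nu_n(\{a\})\le\epsilon,\ H(W)\le K\big)\le\epsilon\,e^{K+1}\,\mathbb P(\nu_n(\{a\})>0).
$$
The sum over $a$ is $O_K(\epsilon)$, and the same holds for negative masses.

Atoms of modulus larger than $\epsilon$ can accumulate only at atoms of $\nu$ of the same sign. By Lemma 9, with probability tending to one, each atom of $\nu$ attracts exactly one of them. The point process therefore converges in probability. Since $\Lambda_n(W)\to\Lambda(W)$ in $L^1$, it converges in law under (A2).

Finally, dominated convergence gives
$$
M=\mathbb E\Big[\Lambda(W)\int\sqrt{xy}\,d|\nu|\Big].
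$$
This is positive because $\nu\ne0$ when $\|W\|_\infty>\kappa$. ∎

**Proof of Theorem 2.** We keep the notation $\nu_n$ and $\nu$. Let $\mathcal R=\mathcal R(a,r)$ be the event that $\nu_n(W^{y,r})$ gives positive mass to both $a$ and $a'$. Let $\mathcal R_2\subset\mathcal R$ be the event that it also has another repetition. Put $\tau=\pi^{-1}\sqrt{r/y}\,\log n$. For bounded continuous $f$, we shall prove that
$$
\log n\sum_{a,r}f(\tau)\,\mathbb E[\Lambda_n(W^{y,r})\mathbf 1_{\mathcal R}]\to\sqrt{2\pi}\;\mathbb E\Big[\Lambda(W)\int\sqrt{xy}\,d\nu^+\Big]\int_0^\infty f(t)e^{-t}dt, \tag{10}
$$
$$
\log n\sum_{a,r}\mathbb E[\Lambda_n(W^{y,r})\mathbf 1_{\mathcal R_2}]\to0. \tag{11}
$$
Negative pairs are handled by changing the sign of the data, and mixed pairs are negligible by (8). Let $D$ be the number of repetitions. Then (10) and (11) give $\mathbb ED\sim\sqrt{2\pi}M/\log n$, the bound $\mathbb E[D\mathbf 1_{D\ge2}]=o(1/\log n)$, and the exponential law. The theorem follows because $\mathbf 1_{D\ge1}\le|\widehat{\mathcal A}|-|\widehat{\mathcal A}_1|\le D$.

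*Step 1: truncation.* By (8), we may restrict the sums to
$$
a\in Q_\eta=[\eta,1-\eta]^2,\qquad\eta\le\sqrt r\log n\le1/\eta,
$$
with an asymptotic error that vanishes as $\eta\to0$. We choose $\eta$ so that the measure $\mathbb E|\nu|$ does not charge $\partial Q_\eta$. For events $\mathcal B(a,r)$, define the *size*
$$
[\mathcal B]=\limsup_n\ \log n\sum_{a,r}\mathbb P(\mathcal B(a,r)),
$$
the sum being over this range. Note that $\log n\sum_r(n\sqrt r)^{-1}$ is bounded.

Fix $K$, put $V=V(2K)$, and let $\mathcal H=\{H(W)\le K,\ H(\widetilde W)\le K\}$. Define the following events:

- $\mathcal C$: the arms $\beta_1,\dots,\beta_4$ are $(L,0)$-low on $[0,\eta/2]$;
- $\mathcal C'$: the arms $\beta_1',\beta_2'$ are $(L,0)$-low on $[0,\eta/2]$;
- $\mathcal D$: the arms $\beta_0$ and $\beta_0(r-\cdot)$ are $(L,0)$-low on $[0,r/2]$.

Define also an interval that depends only on $W$:
$$
I_n(a)=\big[s_n(a),\ s_n(a)+x\,\nu_n^+(\{a\})\big],\qquad s_n(a)=\int_{v>y}(x\wedge u)\,\nu_n(du,dv).
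$$
Finally, put
$$
\mathcal O=\mathcal C\cap\mathcal C'\cap\mathcal D\cap\{|\xi|\le L\sqrt x\},\qquad\mathcal F=\mathcal O\cap\{\xi\in I_n(a)\}.
$$
By Lemma 4, we can take $L$ polynomial in $K$ so that $\mathcal R\cap\mathcal H\subset\mathcal O$. We can also ensure that, on $\{H(W)\le K\}$, the inequality $\nu_n^+(\{a\})>0$ implies $\mathcal C$, and $I_n(a)\subset[-L\sqrt x,L\sqrt x]$.

By Lemma 5(a), $\mathbb P(\mathcal O)\le C_\eta L^Cn^{-3}r^{-1/2}$. Together with Lemmas 7 and 8, this shows that the contributions of $\mathcal R\setminus\mathcal H$ and $\mathcal O\setminus\mathcal H$ vanish as $K\to\infty$, even with the weight $e^{C\bar H}$. On $\mathcal H$, we may replace $\Lambda_n(W^{y,r})$ by $\Lambda(W)$, with a uniform error $o(1)$. In the remaining steps, constants may depend on $\eta$ and $K$.

*Step 2: negligible events.* Let $\mathcal S$ be the event that the six arms in $\mathcal C$ and $\mathcal C'$ are $\delta$-steep and that the two arms in $\mathcal D$ are $(r/2)$-steep. By independence and Lemma 5(a), (c) and (e),
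$$
[\mathcal O\setminus\mathcal S]\to0\quad\text{as }\delta\to0. \tag{12}
$$
Here, when bounding the failure of one of $\beta_m,\beta_m'$, we discard the constraint on the other.

Take $\delta\le1/V$ small. On $\mathcal O\cap\mathcal S\cap\mathcal H$, inequalities (2) and (6) show that $a$ is the only possible positive atom of $\nu_n(W)$ within $\delta$ of $a$. Likewise, $a$ and $a'$ are the only possible positive atoms of $\nu_n(W^{y,r})$ there. For the latter, apply the computation in (6) from the nearer of $a$ and $a'$; the slope $\xi$ adds at most $L\rho$.

The variables $N_n=\sum_{a\in Q_\eta}\mathbf 1_{\mathcal C}$ are uniformly integrable. Indeed, $\mathbb E[N_n\mathbf 1_{H(W)>K'}]\le Ce^{-cK'^2}$ by Lemma 8. The points with an arm that is not $\delta'$-steep have small mean number by Lemma 5(c). On $\{H(W)\le K'\}$, the other points are $\delta'$-separated by (6), for $\delta'$ small, so their number is bounded.

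For events $\mathcal B$ that depend on $W$ only, and not on $(a,r)$, independence gives
$$
[\mathcal O\cap\mathcal B]\le C\limsup_n\mathbb E[N_n\mathbf 1_{\mathcal B}]. \tag{13}
$$
By inner regularity, we can thus choose a compact set $\mathcal K\subset\{H\le K\}$ of sheets satisfying (9) such that $[\mathcal O\cap\mathcal H\cap\{W\notin\mathcal K\}]$ is arbitrarily small. Also, the part of $\mathcal O$ on which $\xi$ is within $\epsilon$ of an endpoint of $I_n(a)$ has size $O(\epsilon)$.

*Step 3: the slope decides.* Work on $\mathcal O\cap\mathcal S\cap\mathcal H\cap\{W\in\mathcal K\}$, with $\xi$ at least $\epsilon$ away from the endpoints of $I_n(a)$. We claim that, for all large $n$, $\mathcal R$ holds if and only if $\xi\in I_n(a)$.

Otherwise there is a sequence of counterexamples, with sheets $w_n\to w\in\mathcal K$ and points $a_n\to a=(x,y)$. The sheets $w_n'$ obtained by insertion also converge to $w$. Let $m_n$ be the mass of $\nu_n^+(w_n)$ at $a_n$, and let $m_n',m_n''$ be the masses of $\nu_n^+(w_n')$ at $a_n,a_n'$. By Lemma 4(ii) and Step 2, both $m_n$ and $m_n'+m_n''$ converge to $m=\nu_\infty^+(w)(\{a\})$.

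In a counterexample, either $\mathcal R$ holds or $m_n\ge2\epsilon$. In both cases $a$ is a positive contact point of $w$. By (9), after the atom at $a$ is removed, neither $\nu^+_\infty(w)$ nor $\nu^-_\infty(w)$ charges the line $\{v=y\}$.

The slope of $G\nu_n(w_n')$ between $a_n$ and $a_n'$ is the integral against $\nu_n(w_n')$ of
$$
(x_n\wedge u)\,\{(y_n+r)\wedge v-y_n\wedge v\}/r .
$$
This function is bounded, vanishes at $a_n$, and equals $x_n$ at $a_n'$. Off the line $\{v=y\}$, it converges locally uniformly to $(x\wedge u)\mathbf 1_{v>y}$. Hence the residual $\Delta'_n$ of $w'_n$ satisfies
$$
\{\Delta_n'(a_n')-\Delta_n'(a_n)\}/r=\xi-s_n(a_n)-x\,m_n''+o(1). \tag{14}
$$

If $\mathcal R$ holds, the left side of (14) is zero. Then $\xi$ is within $o(1)$ of $I_n(a_n)$, and so belongs to it.

Conversely, let $\xi\in I_n(a_n)$, so that $m>0$. If $m_n''=0$, then $\Delta'_n(a_n)=\kappa$ and (14) is positive, which contradicts (1). If $m_n'=0$, then $\Delta'_n(a_n')=\kappa$ and (14) is negative, which again contradicts (1). This proves the claim.

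With Step 2, we conclude that
$$
[(\mathcal R\,\triangle\,\mathcal F)\cap\mathcal H]=0. \tag{15}
$$

*Step 4: evaluation.* Put $\chi=\Lambda(W)\mathbf 1_{H(W)\le K}$. On $[-L,L]$, the density of $\xi$ is $(1+o(1))\sqrt{r/(2\pi x)}$. By independence and Lemma 5(e), uniformly in $(a,r)$,
$$
\mathbb E[\chi\mathbf 1_{\mathcal F}]=\frac{1+o(1)}{n\sqrt{2\pi r}}\;\mathbb E\big[\chi\sqrt x\,\nu_n^+(\{a\})\,\mathbf 1_{\mathcal C\cap\mathcal C'}\big]. \tag{16}
$$
Fix a sequence $r=r_n$ with $\sqrt r\log n\to\varrho$. We show that $\mathbf 1_{\mathcal C'}$ can be replaced by $e^{-\tau}$ after summing over $a$. For a square $Q\subset Q_\eta$, let
$$
\Xi_n(Q)=\sum_{a\in Q}f(\tau)\sqrt x\;\mathbf 1_{\mathcal C}\,\{\mathbb P(\mathcal C'\mid W)-e^{-\tau}\}.
$$
We claim that $\Xi_n(Q)\to0$ weakly in $L^1$. Since $|\Xi_n(Q)|\le CN_n$, the Dunford–Pettis theorem reduces this to testing against $\psi=\exp\{\mathrm i\sum_lc_lW(u_l,v_l)\}$, where the sum is finite.

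Let $a$ converge to a point whose first coordinate differs from all the $u_l$. By Gaussian regression on $\beta_1$ and $\beta_2$, we can write $\psi=\psi_1\psi_2\psi_3$. For $m=1,2$, the factor $\psi_m$ depends only on values of $\beta_m$ at times $|u_l-x|$, which stay away from zero. The triple $(\psi_3,\beta_3,\beta_4)$ is independent of $(\beta_1,\beta_2,\widetilde W)$.

Since $\theta\log n-\pi\tau\to0$, Lemma 5(d) applies to $(\beta_1,\beta_1')$. It also applies to $(\beta_2,\beta_2')$: take for $g_n$ the conditional mean of $\psi_2$ given the path on $[0,\eta/2]$, multiplied by the bounded density of the planar bridge. Each pair contributes a factor $e^{-\tau/2}$, and the constraints on $\beta_3,\beta_4$ have probability $O(1/n)$. Therefore
$$
\mathbb E[\psi\,\mathbf 1_{\mathcal C}(\mathbf 1_{\mathcal C'}-e^{-\tau})]=o(n^{-2}).
$$
These terms are $O(n^{-2})$ uniformly in $a$, so dominated convergence proves the claim.

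Now partition $Q_\eta$ into squares $Q$ of diameter at most $\delta$, whose boundaries are not charged by $\mathbb E|\nu|$. If $H(W)\le K$ and the arms at $a\in Q$ are $\delta$-steep, then $\nu_n^+(\{a\})=\nu_n^+(Q)$. Thus
$$
\sum_af(\tau)\sqrt x\;\mathbb E\big[\chi\,\nu_n^+(\{a\})\mathbf 1_{\mathcal C}(\mathbf 1_{\mathcal C'}-e^{-\tau})\big]\quad\text{and}\quad\sum_Q\mathbb E[\chi\,\nu_n^+(Q)\,\Xi_n(Q)]
$$
differ by an amount that vanishes as $n\to\infty$ and then $\delta\to0$, by Lemma 5(c). The variables $\chi\nu_n^+(Q)$ are bounded and converge almost surely. By the claim and uniform integrability, the second sum tends to zero. Hence so does the first.

Sum (16) over $a$ and $r$, using $r^{-1/2}dr=2\,d\varrho/\log n$ and dominated convergence. We find that $\log n\sum_{a,r}f(\tau)\mathbb E[\chi\mathbf 1_{\mathcal F}]$ converges to
$$
\frac2{\sqrt{2\pi}}\int_\eta^{1/\eta}\mathbb E\Big[\chi\int_{Q_\eta}\sqrt x\,f\Big(\frac{\varrho}{\pi\sqrt y}\Big)e^{-\varrho/(\pi\sqrt y)}\,d\nu^+\Big]d\varrho .
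$$
Let $K\to\infty$, then $\eta\to0$, and substitute $\varrho=\pi\sqrt y\,t$. Together with (15) and Step 1, this proves (10).

*Step 5: a second repetition.* By compactness, (9) and Lemma 4(ii), there is $\delta_1\in(0,1/(2V))$ with the following property. For every $w\in\mathcal K$, two contact points of $\nu_\infty(w)$ that are at least $\delta$ apart have second coordinates more than $2\delta_1$ apart.

Fix $\delta_2>0$ and write $\mathcal T_V=\mathcal T(V,\delta_1,\delta_2)$. We claim that, for large $n$, the event $\mathcal R_2\cap\mathcal S\cap\mathcal H\cap\{W\in\mathcal K\}$ forces $W\in\mathcal T_V$ or $W^{0,r}\in\mathcal T_V$.

To see this, take a convergent sequence of counterexamples, as in Step 3. By (9), both points of the second repetition converge to the same contact point $b$, so they eventually have the same sign. We have $|b-a|\ge\delta$, by Step 2 if this sign is positive and by Lemma 4(i) otherwise. Within $\delta_1$ of these two points, $W^{y,r}$ therefore coincides with $W$ or with $W^{0,r}$. The claim follows from (2).

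By (13) and Lemma 9, $[\mathcal O\cap\{W\in\mathcal T_V\}]\to0$ as $\delta_2\to0$. For the other event, write
$$
\widetilde W(u,r)=W^\circ(u)+r\xi\,(u\wedge x)/x,
$$
where $W^\circ$ is independent of $(\xi,\beta_0)$. For large $n$, membership of $W^{0,r}$ in $\mathcal T_V$ depends only on $(W,W^\circ,\xi)$.

If it holds for some $|\xi|\le L$, then $W^{0,r}\in\mathcal T_{V+1}$ for every $|\xi|\le r^{-1/2}$. This is because changing $\xi$ within this range adds a $1$-Lipschitz function on $\{v\ge r\}$. Since $\mathbb P(|\xi|\le r^{-1/2})\ge1/2$, we obtain
$$
\sum_a\mathbb P\big(\mathcal O,\ W^{0,r}\in\mathcal T_V\big)\le\frac C{n\sqrt r}\;\mathbb E\big[N_n\mathbf 1\{W^{0,r}\in\mathcal T_{V+1}\}\big].
$$
As $W^{0,r}$ is a Brownian sheet, Lemma 9 and uniform integrability show that this event also has vanishing size as $\delta_2\to0$.

Letting $\delta\to0$ in (12) and enlarging $\mathcal K$ gives $[\mathcal R_2\cap\mathcal H]=0$. With Step 1, this proves (11) and the theorem. ∎
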